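# Weight Constrained Minimum Diameter Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N$ entities be points of the Euclidean plane, with positive integer weights. We seek a partition into $M$ clusters, each of weight at most $\bar w$, whose largest diameter is minimum. Optimal clusters may have to overlap, so the classical method of separating lines does not apply. An exact algorithm using $N^{O(M^2)}\bar w^{M-1}$ operations is presented. For cardinality constraints it is polynomial for every fixed $M$, which to our knowledge was known only for two clusters. For general weights the quadratic exponent is essentially best possible: no algorithm takes time $2^{M^{O(1)}}(N\bar w)^{O(M^{2-\varepsilon})}$ with $\varepsilon>0$, unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$. If a lower bound on the split is also imposed, the problem becomes NP-hard for $M=3$ and unit weights.

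**Résumé:** On cherche une partition de diamètre minimum de $N$ points du plan, de poids entiers, en $M$ classes de poids au plus $\bar w$. Nous donnons un algorithme exact en $N^{O(M^2)}\bar w^{M-1}$ opérations. Pour des poids généraux, l'exposant quadratique est essentiellement optimal sous une hypothèse sur la complexité de 3-SAT. Si l'on impose de plus un écart minimum, le problème est NP-difficile pour trois classes et des poids unitaires.

**Keywords:** Partition; Diameter; Split; Cluster weight; Constrained clustering; Dynamic programming.

## 1. Introduction

Clusters are usually required to be homogeneous and well separated. When they represent districts or workloads, their weights must be bounded too. Hansen, Jaumard and Musitu (1990) combined separation with weight constraints. They reduced the maximization of the split to bin packing, and obtained a polynomial algorithm for a fixed number $M$ of clusters and polynomially bounded weights. They noted that the resulting clusters need not be homogeneous, and left for further study how homogeneity could be included, with or without separation.

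We answer both forms of this question for points of the plane, with homogeneity measured by the diameter. Some restriction on the data is needed, since for arbitrary dissimilarities minimum diameter partitioning into three clusters is NP-hard even without constraints (Hansen and Delattre 1978).

In the plane, Capoyleas, Rote and Woeginger (1991) solved the unconstrained problem in time $N^{O(M)}$. They showed that there is an optimal partition in which any two clusters are separated by a line. Cardinality constraints destroy this property (see Section 7). Avis (1986) solved the cardinality constrained problem for two clusters; see also Xu and Yang (2026). We know of no earlier polynomial algorithm for three or more.

Three results are proved.

1. Weight constrained minimum diameter clustering in the plane can be solved in $N^{O(M^2)}\bar w^{M-1}$ operations.
2. Any binary constraint satisfaction problem with $k$ constraints can be expressed with only $O(\sqrt k\log k)$ clusters and polynomially bounded weights. Under the Satisfiability Hypothesis, stated in Section 6, the exponent $M^2$ is therefore essentially optimal. In contrast, diameter bounds alone and weight bounds alone each need only an exponent linear in $M$.
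3. If the split is bounded as well, the problem is NP-complete for three clusters and unit weights.

The algorithm turns a pair of parallel supporting lines around each cluster, as in the method of rotating calipers (Toussaint 1983). Picarella, van Kreveld, Staals and de Vries (2025) used this method within a dynamic program which selects one subset of bounded area and diameter. With several overlapping clusters a new difficulty arises: their supporting lines pass a given entity at different times, and one cannot remember which entities are already assigned. We show that a constant number of points for each pair of clusters is enough memory.

Section 2 states the problems, and Section 3 treats the split constraint. The algorithm is given in Section 4, and its proof is completed in Section 5. Section 6 contains the lower bound. An example and conclusions follow in Sections 7 and 8.

## 2. Definitions and Problem Statement

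Let $O$ be a set of $N\ge2$ entities. An entity $p$ has rational coordinates $x(p),y(p)$ and a positive integer **weight** $w(p)$. Several entities may occupy the same point. Dissimilarities are Euclidean distances, and bounds on them are given by their squares, which are rational.

A partition $P_M=\{C_1,\dots,C_M\}$ of $O$ has nonempty clusters. It is **weight constrained** if $w(C_j)=\sum_{p\in C_j}w(p)\le\bar w$ for all $j$. Unit weights give cardinality constraints. The **diameter** $d(C_j)$ is the largest distance between two entities of $C_j$, and $d(P_M)=\max_j d(C_j)$. The **split** $s(P_M)$ is the smallest distance between entities of different clusters.

**Problem Q1** is to find a weight constrained partition $P_M$ for which $d(P_M)$ is minimum. We solve it through a more general problem.

In **Problem Q2** each cluster has its own bound $\Delta_j$, and each entity has a **list** of the clusters it may enter. One must find all vectors $(w(C_1),\dots,w(C_M))$ of weight constrained partitions which respect the lists and satisfy $d(C_j)\le\Delta_j$ for all $j$, with one partition for each vector.

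There are $O(N^2)$ candidate values for a diameter, so Q1 reduces to $O(\log N)$ instances of Q2. By trying all $N^{O(M)}$ vectors of bounds one can also minimize any nondecreasing function of the diameters, such as their sum, and impose lower bounds on the weights.

A point lies **below** a set if the set contains a point with the same abscissa and at least the same ordinate. **Above** is defined likewise.

## 3. Complexity

We first consider separation and homogeneity together, as did Delattre and Hansen (1980), but with cardinality constraints.

**Planar Cardinality Constrained Split and Diameter (PCCSD):**

*Instance:* Entities of the plane; positive integers $M,\bar w$; bounds $\bar s,\Delta$.

*Question:* Is there a partition $P_M$ with $s(P_M)\ge\bar s$, $d(P_M)\le\Delta$ and $|C_j|\le\bar w$ for all $j$?

For $M=2$ this is easy. One contracts the connected components formed by the pairs at distance less than $\bar s$. The pairs at distance more than $\Delta$ must then form a loopless bipartite graph, and a subset-sum computation chooses one of the two colorings of each of its components.

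**Theorem 1.** *PCCSD is NP-complete for every fixed $M\ge3$.*

*Proof.* Membership in NP is clear. It suffices to treat $M=3$, since remote entities can be added. Kratochvíl (1993) proved that it is NP-complete to decide whether a partial 3-coloring of a planar bipartite graph extends to a proper 3-coloring. We may assume the graph is connected and has an edge, since components can be linked by uncolored vertices of degree two.

Replace the precoloring by upper bounds $\mu(v)\in\{1,2,3\}$ on the colors. An uncolored vertex receives the bound 3. A vertex precolored $j$ receives the bound $j$, and new pendant neighbors precolored $1,\dots,j-1$, which are treated in the same way. This gives an equivalent problem on a connected plane bipartite graph, with classes $V^+,V^-$ and $m$ edges.

We next number the edges, following an idea found in de Fraysseix, Ossona de Mendez and Pach (1995). For any two edges consecutive around a vertex of $V^-$, join their ends in $V^+$ by an arc running alongside them. These arcs connect $V^+$ and cross neither each other nor any edge. Choose a spanning tree among them. The boundary of a thin neighborhood of this tree is a simple closed curve which separates $V^+$ from $V^-$ and meets each edge once. Number the edges $1,\dots,m$ along it. By the Jordan curve theorem, the edges at two vertices of the same class never alternate: there are no $e<g<f<h$ with $e,f$ at one vertex and $g,h$ at the other.

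Put $K=4m^2$, $\Delta=K^2$, $\bar s=1/2$ and
$$p_e=(Ke,\;K^2/2-e^2),\qquad e=1,\dots,m.$$
The **block** of $v\in V^+$ consists of the points $p_e$ for the edges $e$ at $v$, together with the points dividing each chord between two consecutive ones into $2K^2$ equal parts. Blocks of $V^-$ are built in the same way from the points $-p_e$.

Distances between blocks of the same class, or within one block, are at most $Km+m^2<\Delta$. Moreover
$$\|p_e+p_f\|^2=K^4-K^2(e-f)^2+(e^2+f^2)^2,$$
which exceeds $\Delta^2$ if and only if $e=f$. The largest distance between two convex hulls is attained at extreme points. Hence two blocks contain entities farther apart than $\Delta$ exactly when their vertices are adjacent.

Successive points on a chord are less than $1/2$ apart. Now take chords $p_ep_f$ and $p_gp_h$ of different blocks, with $e\le f$ and $g\le h$, possibly reduced to points. After exchanging them if necessary, $g$ and $h$ lie outside $[e,f]$. The line $p_ep_f$ (the tangent to the parabola if $e=f$) has slope at most 1 in absolute value. The point $p_g$ is below it by $(g-e)(g-f)\ge1$, and similarly for $p_h$. So different blocks are more than $1/2$ apart.

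It remains to express the bounds $\mu$. Let $n_3$ be the number of entities in blocks with $\mu=3$. Add to each block with $\mu=2$ a further $n_3$ copies of one of its points, and let $n_2$ be the resulting number of entities in blocks with $\mu\ge2$. Add $n_2$ copies to each block with $\mu=1$, and let $n_1$ be the number of entities in all blocks. Put $\bar w=2n_1+1$. For $j=1,2,3$ place an **anchor** of $\bar w-n_j$ entities at $(j-1,0)$. Its distances to all other entities lie between 1 and $\Delta$.

A partition has split at least $1/2$ if and only if it divides no block and no anchor. No two anchors fit in one cluster. The cluster of anchor $j$ has room for all blocks with $\mu\ge j$ together, and for no block with $\mu<j$. Thus the required partitions correspond to the proper colorings which respect $\mu$. The construction is polynomial. •

## 4. General Algorithm

We now solve Problem Q2. For real $\sigma$ let $\varphi_\sigma(p)=y(p)+\sigma x(p)$. Call $\sigma$ **critical** if $\varphi_\sigma(p)=\varphi_\sigma(q)$ for two entities with different abscissae. Two entities are farther apart than $\Delta_j$ if and only if
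$$|\varphi_\sigma(p)-\varphi_\sigma(q)|>\Delta_j\sqrt{1+\sigma^2}\tag{1}$$
for some $\sigma$, and (1) then holds on an open interval. We can therefore choose, in polynomial time, noncritical rationals $\sigma_1<\dots<\sigma_T$, with $T=O(MN^2)$, such that:

- all critical values lie between $\sigma_1$ and $\sigma_T$, with at most one between any two consecutive $\sigma_t$;
- whenever two entities are farther apart than some $\Delta_j$, one of the $\sigma_t$ satisfies (1).

Write $\varphi_t$ for $\varphi_{\sigma_t}$ and fix $\Lambda>\max_t|\sigma_t|$. Consider the lines through two entities at distinct points, and the lines of slope $\pm\Lambda$ through one entity. Let $Z$ be the set of the $O(N^4)$ points at which two nonparallel such lines meet.

The algorithm divides $O$ into a part $O^+$, to be assigned along the upper boundaries of the clusters, and a part $O^-$, to be assigned along the lower ones. It then lets $t$ run from 1 to $T$. We define the objects it enumerates; Section 5 gives their geometric meaning.

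**Frames.** A frame specifies, for each ordered pair $(i,j)$ of clusters, including $i=j$, a set $S_{ij}$ and a subset $B_{ij}$ of $O$, in one of two ways.

- $S_{ij}$ is empty, and $B_{ij}$ consists of the entities in a half-plane.
- $S_{ij}$ is a segment with ends in $Z$, possibly a single point. Then $B_{ij}$ consists of the entities below $S_{ij}$, the entities of one half-plane which lie strictly to the left of $S_{ij}$, and the entities of another half-plane which lie strictly to its right.

The frame defines
$$O^-=\bigcap_i\bigcup_jB_{ij},\qquad O^+=O\setminus O^-.$$

**States.** A state of index $t$ has an upper part and a lower part. The upper part consists of points $c_{ij}=c_{ji}$ of $Z$, for $1\le i,j\le M$, and a set of **marked** ordered pairs $(i,j)$. We write $z_i=c_{ii}$. An entity $p\in O^+$ is **released by cluster $i$** if at least one of the following holds:

(R1) $x(p)\le x(z_i)$;

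(R2) $x(p)\le x(c_{ij})$ and $\varphi_t(p)\le\varphi_t(c_{ij})$ for some $j$;

(R3) $x(p)\ge x(c_{ij})$ and $\varphi_t(p)>\varphi_t(c_{ij})$ for some $j$ with $(i,j)$ marked.

The lower part consists of points $c^-_{ij}=c^-_{ji}$ of $Z$, with $z^-_i=c^-_{ii}$, and its own marks. It releases entities of $O^-$ by the same rules with all inequalities reversed. For a state $\Gamma$, let $A(\Gamma)$ be the set of entities released by all $M$ clusters.

**Witnesses.** The upper witnesses of cluster $j$ are the points $c_{ij}$ and the ends of the segments $S_{ji}$, for all $i$. Its lower witnesses are the points $c^-_{ij}$ and the ends of the segments $S_{ij}$. A state is **admissible** if, for every $j$:

- $\varphi_t$ is at most $\varphi_t(z_j)$ at the upper witnesses of $j$, and at least $\varphi_t(z_j^-)$ at its lower witnesses;
- $\varphi_t(z_j)-\varphi_t(z_j^-)\le\Delta_j\sqrt{1+\sigma_t^2}$.

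A state $\Gamma'$ of index $t+1$ **follows** a state $\Gamma$ of index $t$ if $A(\Gamma)\subseteq A(\Gamma')$ and
$$\varphi_t(v)\le0\le\varphi_{t+1}(v)\tag{2}$$
for all vectors $v=c_{ij}(\Gamma')-c_{ij}(\Gamma)$ and $v=c^-_{ij}(\Gamma)-c^-_{ij}(\Gamma')$.

**Algorithm WCMDC (Weight Constrained Minimum Diameter Clustering).** Perform steps (a) to (c) for each frame, considering admissible states only.

(a) **Initialization.** For each state $\Gamma$ of index 1, start from the zero weight vector and insert the entities of $A(\Gamma)$ one at a time, using the witnesses of $\Gamma$. Store the resulting vectors at $\Gamma$.

(b) **Sweep.** For $t=1,\dots,T-1$, consider each state $\Gamma$ of index $t$ and each $\Gamma'$ which follows it. Start from the vectors stored at $\Gamma$ and insert the entities of $A(\Gamma')\setminus A(\Gamma)$, using the witnesses of both states. Add the results to the vectors stored at $\Gamma'$.

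(c) **Output.** Report the vectors without a zero component which are stored at states $\Gamma$ of index $T$ with $A(\Gamma)=O$. Recover a partition for each by tracing the insertions back.

**Insertion rule.** An entity $p$ may enter a cluster $j$ of its list if it lies below the convex hull of the upper witnesses of $j$ in use, and above the convex hull of the lower ones. Replace the current vectors by all those obtained on adding $w(p)$ to one such component $j$. Discard duplicates and vectors with a component larger than $\bar w$.

**Theorem 2.** *Algorithm WCMDC solves Problem Q2, and hence Problem Q1, in $N^{O(M^2)}\bar w^{M-1}$ arithmetic operations on numbers of polynomial length.*

*Proof.* Half-planes cut $O(N^2)$ subsets from $O$. So there are $N^{O(M^2)}$ frames and pairs of states. The vectors present at a given state, or during a given insertion, have the same sum. There are thus at most $(\bar w+1)^{M-1}$ of them, which gives the time bound.

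Consider a reported partition, obtained along states $\Gamma_1,\dots,\Gamma_T$. Each entity was inserted exactly once, and the lists and weight bounds hold. If $v$ satisfies (2), then $x(v)\ge0$. Hence $\varphi_u(v)\le0$ for all $u\le t$, and $\varphi_u(v)\ge0$ for all $u>t$. Summing these inequalities and using admissibility, we find
$$\varphi_u(c_{ij}(\Gamma_t))\le\varphi_u(c_{ij}(\Gamma_u))\le\varphi_u(z_j(\Gamma_u))\qquad\text{for all }t,u.$$
The ends of the segments $S_{ji}$ obey the same upper bound, by admissibility of $\Gamma_u$. So does any point below a convex combination of upper witnesses of $j$. The lower witnesses are treated likewise. Every entity $p$ placed in cluster $j$ therefore satisfies
$$\varphi_u(z_j^-(\Gamma_u))\le\varphi_u(p)\le\varphi_u(z_j(\Gamma_u))\qquad\text{for all }u.$$
Thus (1) fails for any two entities of this cluster and every $\sigma_u$. By the choice of the $\sigma_u$, its diameter is at most $\Delta_j$.

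Conversely, every feasible weight vector is reported, by Lemma 4 below. •

## 5. Sweeping Overlapping Clusters

Fix a partition $C_1,\dots,C_M$ which is feasible for Q2. We construct a frame and a sequence of states along which it can be built.

Let $U_j$ be the sum of the convex hull of $C_j$ and the cone generated by $(\pm1,-\Lambda)$. It is the region below the graph of a concave piecewise linear function $g_j$, defined on the whole real line. Using $(\pm1,\Lambda)$ instead gives a region $L_j$ above the graph of a convex function $\ell_j$. All edges of these regions lie on the lines which define $Z$.

**Lemma 1.** *There is a frame with $S_{ij}\subseteq U_i\cap L_j$ for all $i,j$, such that each entity of $C_k\cap O^+$ lies above some $S_{ik}$, and each entity of $C_k\cap O^-$ lies below some $S_{kj}$.*

*Proof.* Finite subsets of two disjoint convex sets can be strictly separated by a line. If $U_i\cap L_j$ is empty, let $S_{ij}$ be empty, and take a half-plane containing all entities of $L_j$ and none of $U_i$.

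Otherwise $g_i\ge\ell_j$ exactly on a compact interval, since $g_i-\ell_j$ is concave and tends to $-\infty$ on both sides. The two graphs meet over the ends of this interval. The meeting points belong to $Z$, as the graphs lie on different lines just outside the interval. Let $S_{ij}$ join them. On each side of the interval the parts of $U_i$ and $L_j$ are disjoint convex sets, and we choose a half-plane as before.

In both cases, an entity of $U_i$ which belongs to $B_{ij}$ lies below $S_{ij}$, and an entity of $L_j$ which does not belong to $B_{ij}$ lies above $S_{ij}$. Let $p\in C_k$. If $p\in O^-$, then $p\in B_{kj}$ for some $j$. If $p\in O^+$, then for some $i$ it belongs to no $B_{ij}$, and in particular not to $B_{ik}$. The result follows. •

We use this frame. In the state $\Gamma_t$, let $c_{ij}$ be the point which maximizes $\varphi_t$ on $U_i\cap U_j$. It is unique and belongs to $Z$, because $\sigma_t$ is noncritical and $|\sigma_t|<\Lambda$. In particular, $z_i$ is a point of $C_i$. Mark $(i,j)$ if $c_{ij}$ lies on the graph of $g_i$ and $x(c_{ij})\ge x(z_i)$. Thus $(i,i)$ is always marked.

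The lower part is defined in the same way after a half turn of the plane, so that $c^-_{ij}$ minimizes $\varphi_t$ on $L_i\cap L_j$. These states are admissible, since $d(C_j)\le\Delta_j$, and consecutive ones satisfy (2). By symmetry we need only study the upper parts.

The function $G_i(x)=g_i(x)+\sigma_tx$ increases strictly up to $x(z_i)$ and then decreases strictly. This gives the following property.

$(*)$ If $c$ is on the graph of $g_i$ and $x(c)\ge x(z_i)$, then every other point of $U_i$ with abscissa at least $x(c)$ has a smaller value of $\varphi_t$ than $c$.

**Lemma 2.** *An entity of $O^+$ released by cluster $i$ in $\Gamma_t$ is released by it in $\Gamma_{t+1}$.*

*Proof.* Let primes refer to $\Gamma_{t+1}$. By (2), no $c_{ij}$ moves to the left, so (R1) persists.

Suppose (R2) holds for $p$ with $c=c_{ij}$. Then $x(p)\le x(c)\le x(c')$ and $\varphi_{t+1}(p)\le\varphi_{t+1}(c)\le\varphi_{t+1}(c')$. So (R2) persists.

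Suppose (R3) holds with $c=c_{ij}$. Since $x(p)\ge x(c)$, we also have $\varphi_{t+1}(p)>\varphi_{t+1}(c)$. If $x(z_i')\le x(c)$, then $(*)$ at index $t+1$ and $x(c')\ge x(c)$ give $c'=c$. The pair stays marked, and (R3) persists.

If $x(z_i')>x(c)$, then $(*)$ at index $t$ gives $\varphi_t(z_i')<\varphi_t(c)<\varphi_t(p)$. Either $x(p)\le x(z_i')$, which is (R1), or $x(p)>x(z_i')$ and hence $\varphi_{t+1}(p)>\varphi_{t+1}(z_i')$, which is (R3) with $j=i$. •

The next lemma is the key step. An entity may be kept waiting by cluster $i$ after the sweep of its own cluster $k$ has passed it. The single point $c_{ik}$ then preserves the evidence that it may enter cluster $k$.

**Lemma 3.** *Let $p\in C_k\cap O^+$. If in $\Gamma_t$ we have $x(p)\le x(z_k)$ and $p$ is not released by cluster $i$, then $p$ lies below the segment $c_{ik}z_k$.*

*Proof.* Put $c=c_{ik}$. As (R1) fails, $x(z_i)<x(p)\le x(z_k)$. The function $\min(G_i,G_k)$ attains its maximum $\varphi_t(c)$ at $x(c)$, so $x(z_i)\le x(c)\le x(z_k)$. On this interval $G_i$ decreases strictly and $G_k$ increases strictly.

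Suppose $\varphi_t(p)>\varphi_t(c)$. Then $G_k(x(p))\ge\varphi_t(p)>\varphi_t(c)$, and so
$$G_i(x(p))\le\varphi_t(c)\le G_i(x(c)).$$
This gives $x(c)\le x(p)$. If $G_i(x(c))>\varphi_t(c)$, we would have $x(c)<x(p)\le x(z_k)$, and $\min(G_i,G_k)$ would increase just to the right of $x(c)$. That is impossible. Hence $c$ is on the graph of $g_i$, the pair $(i,k)$ is marked, and (R3) holds, a contradiction.

Therefore $\varphi_t(p)\le\varphi_t(c)\le\varphi_t(z_k)$. As (R2) fails, $x(c)<x(p)\le x(z_k)$. So $p$ lies below the segment. •

**Lemma 4.** *Algorithm WCMDC reports the vector $(w(C_1),\dots,w(C_M))$.*

*Proof.* By Lemma 2, each $\Gamma_{t+1}$ follows $\Gamma_t$. Since $\sigma_T$ exceeds all critical values, an entity with $x(p)>x(z_i)$ in $\Gamma_T$ has $\varphi_T(p)>\varphi_T(z_i)$. So (R1) or (R3) always holds there, and $A(\Gamma_T)=O$.

It remains to show that each entity may enter its own cluster when it is inserted. Let $p\in C_k\cap O^+$. By Lemma 1 it lies above the convex hull of the lower witnesses of $k$. Suppose it is inserted between $\Gamma_t$ and $\Gamma_{t+1}$, and let primes refer to the latter. There are three cases.

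1. $x(p)\le x(z_k)$. Some cluster has not released $p$ in $\Gamma_t$, and Lemma 3 applies.
2. $x(z_k)<x(p)\le x(z_k')$. At most one critical value lies between $\sigma_t$ and $\sigma_{t+1}$. So $z_kz_k'$ is an edge of $U_k$, and $p$ lies below it.
3. $x(p)>x(z_k')$. Cluster $k$ releases $p$ in $\Gamma_{t+1}$, but not by (R1), and by $(*)$ not by (R3). So (R2) holds for some $j$, and $p$ lies below the segment $z_k'c_{kj}'$.

In each case $p$ lies below a segment joining two upper witnesses of $k$.

Finally, suppose $p$ is inserted in step (a). In $\Gamma_1$, $z_k$ is the highest of the leftmost points of $C_k$. So either $p$ lies below $z_k$, or the argument of case 3 applies to $\Gamma_1$. •

## 6. Dependence on the Number of Clusters

The algorithm keeps a few points for each pair of clusters. We now show that $M$ clusters can indeed encode nearly $M^2$ arbitrary constraints. A **binary constraint satisfaction problem** (CSP) has variables with values in $\{1,\dots,q\}$ and $k$ constraints, each listing the allowed pairs of values for two variables.

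**Theorem 3.** *Given a binary CSP with $k,q\ge2$, one can construct in time $(kq)^{O(1)}$ an instance of Q1 and a bound $\Delta$ such that:*

(i) *$M=O(\sqrt k\log k)$;*

(ii) *$N$, $\bar w$, $\Delta^2$ and all coordinates are integers of absolute value $(kq)^{O(1)}$;*

(iii) *a weight constrained partition of diameter at most $\Delta$ exists if and only if the CSP is satisfiable.*

*Proof.* We express the CSP by inequalities carried on wires, and bundle the wires into few groups. Each group then becomes a cluster, at first with the help of lists. The lists are finally replaced by weights.

**Step 1: Gates and wires.** We may assume that every variable occurs and every constraint allows some pair. Add, for each constraint, a variable whose values number its allowed pairs. The CSP becomes a system of $2k$ equations $h(x)=h'(x')$. Here each variable $x$ ranges over some set $\{1,\dots,q_x\}$ with $q_x\le q^2$, and the functions take values in $\{1,\dots,q\}$. Write each equation as two inequalities.

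For each inequality $h(x)\le h'(x')$, create a **left gate** belonging to $x$ and a **right gate** belonging to $x'$, and join them by a **wire** of type 0. Each variable has as many left gates as right gates. Join these in a cycle which alternates between left and right, by wires of types $+1$ and $-1$ alternately. Every gate now has one wire of each type. The **entry** wire of a gate is that of type $+1$ for a left gate, and that of type $-1$ for a right gate. The wire of the opposite type is its **exit**.

Gates contain **items**, which are pairs of integers $(X,Y)$. With $\lambda=2q$, the items in a gate of the variable $x$ are as follows.

| Item | Left gate | Right gate | Wires it may use |
|---|---|---|---|
| value $v=1,\dots,q_x$ | $(-h(v),\ \lambda v)$ | $(\lambda-h'(v),\ \lambda v)$ | all three |
| guard $v=0,\dots,q_x$ | $(1-q,\ \lambda v+q)$ | $(q,\ \lambda v+q)$ | entry if $v>0$, exit if $v<q_x$ |

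The **height** of an item on the wire of type $\tau$ is $X+\tau Y$, except that a right item has height $X-\lambda-1$ on the wire of type 0. Suppose an integer $\xi$ is chosen for each wire. A left item is **served** by a wire it may use if its height exceeds $\xi$. A right item is served by such a wire if its height is at most $\xi$.

We claim that all items can be served if and only if the CSP is satisfiable. Let $\eta$ and $\eta'$ be the values of $\tau\xi$ on the entry and exit wires of a gate. Guard $v$ is served by the entry when $\eta\le\lambda v$, and by the exit when $\eta'\ge\lambda(v+1)$, provided it may use that wire. All guards are therefore served if and only if
$$\eta\le\lambda v\le\eta'\quad\text{for some }v\in\{1,\dots,q_x\}.$$
(For necessity, take the least $v\ge1$ with $\eta\le\lambda v$ and consider guard $v-1$.) The exit of each gate is the entry of the next. So around the cycle of $x$ all values $\tau\xi$ must equal one number $\lambda\hat x$, with $\hat x\in\{1,\dots,q_x\}$.

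The wires of this cycle then serve exactly the value items $v\ne\hat x$. The remaining two items at a wire of type 0 are served if and only if $-h'(\hat x')-1\le\xi<-h(\hat x)$. Such a $\xi$ exists if and only if $h(\hat x)\le h'(\hat x')$. This proves the claim.

**Step 2: Routing.** Let $n$ be the least power of 2 with $n^2\ge4k$. Add empty gates, wired among themselves, so that each side has $n^2$ gates. Label the gates on each side by the pairs $(a,b)\in\{1,\dots,n\}^2$. The wires of each type $\tau$ then define a permutation of this array.

We give each wire an integer position $(a,b)$ at stages $0,1,\dots,R$, beginning with the label of its left gate and ending with that of its right gate. Move $r$ leads from stage $r-1$ to stage $r$. Odd moves change only $b$, and even moves change only $a$. In every move, the wires of each type are divided into at most $2n$ **groups**. Within a group the unchanged coordinate is common, and the order of the other coordinate is strictly reversed.

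Any permutation of the array is a product of three permutations, which preserve $a$, $b$ and $a$ respectively. Indeed, the bipartite multigraph joining initial to final values of $a$ is $n$-regular. By König's theorem it has a proper edge coloring with $n$ colors, and the color of a wire gives its intermediate value of $b$. Next, by binary radix sorting, any permutation of $\{1,\dots,n\}$ is a product of $\log_2n$ permutations, each a union of two increasing maps.

One such permutation $f_a$ can be applied to $b$, for all $a$ at once, by the four moves
$$b\mapsto n+1-f_a(b),\qquad a\mapsto n+1-a,\qquad b\mapsto n+1-b,\qquad a\mapsto n+1-a.$$
To permute $a$ instead, put the permutation in the second move. So $12\log_2n$ moves realize any permutation of the array.

Before these moves we insert the four moves
$$b\mapsto\tau-4b,\qquad a\mapsto n+1-a,\qquad \tau-4b\mapsto b,\qquad a\mapsto n+1-a.$$
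After them we append the first three of these four. The middle permutation is chosen so that every wire arrives at its right gate. Thus $R=12\log_2n+7$. There will be one cluster for each group of each move, so $M\le6nR$, which gives (i).

**Step 3: Placement in the plane.** We attach corrections $\alpha,\beta$ to each wire at each stage. Consider a group of an odd move, in which $b_1<b_2<\cdots$ become $b_1'>b_2'>\cdots$. We want corrections $\alpha_i$ before the move and $\alpha_i'$ after it such that
$$E_{ij}=2(\alpha_j'-\alpha_i)+(b_j'-b_i)^2\quad\text{satisfies}\quad E_{ii}=0,\qquad E_{ij}\le-1\ \ (i\ne j).\tag{3}$$
Put $\alpha_i=u_i+b_i^2/2$ and $\alpha_i'=u_i+b_ib_i'-b_i'^2/2$. Then
$$E_{ij}=2\left[(u_j+b_j'b_j)-(u_i+b_j'b_i)\right].$$
Choose $u_1=0$ and $u_{i+1}=u_i-(b_{i+1}-b_i)(b_i'+b_{i+1}')/2$. As $i$ grows, $u_i+b_j'b_i$ falls by at least $1/2$ at each step up to $i=j$, and then rises by at least $1/2$ at each step. So (3) holds.

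In the first move, where $b'=\tau-4b$, take $u_i=2b_i^2$ instead. Then $E_{ij}=-4(b_i-b_j)^2-2\tau(b_i-b_j)$, so (3) again holds. At stage 0 this gives $\alpha=5b^2/2$, the same for the three wires of a gate. In the last move use these corrections with the two stages exchanged and the signs changed. This preserves (3) and gives $\alpha=-5b^2/2$ at stage $R$.

The even moves define $\beta$ in the same way, with $a$ in place of $b$. Put $\beta=0$ at stages 0 and $R$. Each intermediate stage belongs to one odd and one even move, so every correction is defined exactly once.

Let $K$ be a large even integer, and let $e_r=(\lceil r/2\rceil,\lfloor r/2\rfloor)$. The **site** of a wire at stage $r$ is
$$K^5e_r+K^3(a,b)+K(\alpha,\beta).$$
The three wires of a gate have the same site there. Let $H=O(q^3)$ bound the absolute values of all heights. Entities are placed as follows.

- An item $(X,Y)$ of the gate $(a,b)$ is displaced from its site by $(X+5bY,\ K^2Y)$ for a left gate, and by $(X+5bY,\ -K^2Y)$ for a right gate. Its list consists of the groups, in the first or the last move respectively, of the wires it may use.
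- At each site of a stage $r$ with $0<r<R$ there is a **ladder** of entities with heights $t=-H,\dots,H$, displaced by $(t,t)$. For wires of type 0 at stage $R-1$ the displacement is $(t+\lambda+1,t)$. Their list consists of the groups of the wire in moves $r$ and $r+1$, called backward and forward.

Put $\Delta^2=K^{10}-K^5$. In the following estimates the implied constants are polynomial in $k$ and $q$, so a polynomially large $K$ suffices.

Take two entities whose lists contain the same group, say of an odd move; even moves are symmetric. If they belong to the same stage, their distance is $O(K^3)<\Delta$. Otherwise let the earlier one belong to wire $i$ and have displacement $(\delta_x,\delta_y)$, and let the later one belong to wire $j$ and have displacement $(\delta_x',\delta_y')$. Their squared distance is
$$K^{10}+K^6E_{ij}+2K^5(\delta_x'-\delta_x)+2K^3(b_j'-b_i)(\delta_y'-\delta_y)+O(K^4).$$
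For $i\ne j$ this is at most $K^{10}-K^6+O(K^5)<\Delta^2$. For $i=j$ it equals
$$K^{10}+2K^5(t'-t)+O(K^4),$$
where $t$ and $t'$ are the heights of the earlier and the later entity on that wire. For items this follows from $b'-b=\tau-5b$ in the first move, and $b'-b=5b'-\tau$ in the last. Hence two entities allowed in the same cluster are farther apart than $\Delta$ if and only if they lie on the same wire, at consecutive stages, and $t'\ge t$.

Suppose all items are served. Assign each item to the group of a wire serving it. Send the ladder entities with $t>\xi$ forward and the others backward. All diameters are then at most $\Delta$.

Conversely, take an assignment which respects the lists and has diameters at most $\Delta$. If a left item of height $t$ uses a wire, the entity of height $t$ in the first ladder of that wire must go forward. By induction this holds in all its ladders. Every right item using the wire therefore has height less than $t$. So a value $\xi$ serving all items which use the wire exists.

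**Step 4: Replacing lists by weights.** We use a convexity argument in the spirit of Behrend (1946); related encodings were used for bin packing by Jansen, Kratsch, Marx and Schlotter (2013).

Number the clusters $1,\dots,M$. Divide them into six classes, according to the type of their wires and the parity of their move. The clusters in any one list are of different classes. Let $v_j\in\mathbb Z^{18}$ have entries $(1,j,j^2)$ in three positions reserved for the class of $j$, and zeros elsewhere. For an entity $p$ with list $\mathcal L(p)$, and for a cluster $j$, put
$$v(p)=\sum_{j\in\mathcal L(p)}v_j,\qquad \theta_j=\sum_{p:\,j\in\mathcal L(p)}v(p).$$
Let $n_j$ be the number of terms in the second sum.

Now add $|\mathcal L(p)|-1$ **twins** of each $p$, with the same list and vector. Counting twins, there are $\sum_jn_j$ entities, and their vectors sum to $\sum_j\theta_j$. Read vectors as integers in a base larger than every entry of this sum, and take these integers as weights. Let $W$ be their total and put $\bar w=2W+1$. Add for each $j$ an anchor entity of weight $\bar w-\theta_j$. Property (ii) holds.

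Let $f_r=(r/2+1/4,\ r/2-1/4)$. Place the twins of entities of stage $r$, and the anchors of the groups of move $r$, at $K^5f_r$. The distances from $f_r$ to $e_r$, $e_{r\pm1}$ and $f_{r\pm1}$ are less than $0.8$. A solution of Step 3 therefore extends to a weight constrained partition of diameter at most $\Delta$: put each anchor in its cluster, and one twin of $p$ in each cluster of $\mathcal L(p)$ which does not contain $p$.

Conversely, consider any weight constrained partition into $M$ clusters. Each anchor weighs more than $\bar w/2$, and the total weight is $M\bar w$. So each cluster has exactly one anchor and is full. The other vectors in the cluster of anchor $j$ then sum to $\theta_j$, since no carries occur.

In the positions of the class of $j$, this sum is $(n_j,n_jj,n_jj^2)$. Thus exactly $n_j$ members have a cluster $j'$ of that class in their list, and over these members $\sum(j'-j)^2=0$. All of them therefore have $j$ in their list. Summing over $j$ accounts for all entities other than the anchors. Hence the lists are respected, and (iii) follows. •

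To obtain a lower bound we use the **Satisfiability Hypothesis** of Stearns and Hunt (1990), in the following form: there is no $\delta>0$ for which 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$. It is weaker than the Exponential Time Hypothesis, and the recently reported refutations of the latter do not contradict it (MIT Hardness Group 2026; Molter 2026).

**Corollary.** *Under the Satisfiability Hypothesis, there is no $\varepsilon>0$ for which Q1 can be solved in time $2^{M^{O(1)}}(N\bar w)^{O(M^{2-\varepsilon})}$ times a polynomial in the input length.*

*Proof.* A formula with $m$ clauses gives a binary CSP with $O(m)$ variables and constraints over a fixed domain. We use the following result of Marx (2010), in the form given by Karthik, Marx, Pilipczuk and Souza (2023, Theorems 3.1 and 4.1). For even $\nu$ with $6\le\nu\le m$, such a CSP can be transformed into an equivalent one with at most $3\nu/2$ constraints and domain size $q=2^{O((m/\nu)\log\nu)}$, in time polynomial in $m$ and $q$.

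Apply Theorem 3 and then the supposed algorithm, with $\varepsilon<1$ without loss of generality. The logarithm of the total time is at most
$$\nu^{O(1)}+O\!\left(m\,\nu^{-\varepsilon/2}\log^3\nu\right).$$
Taking $\nu$ close to $m^\gamma$, for a small constant $\gamma>0$, makes this $O(m^{1-\delta})$ for some $\delta>0$. •

## 7. Example

Place $3,2,1,1,1,2$ entities of unit weight at the successive vertices of a regular hexagon of side 1. Let $M=2$ and $\bar w=5$.

A partition of diameter less than 2 must put all entities at a vertex in one cluster, and all those at the opposite vertex in the other. The three opposite pairs contribute $\pm2$, $\pm1$ and $\pm1$ to the difference of the cardinalities. This difference vanishes only when the clusters take alternate vertices.

The unique optimal partition thus consists of two interlaced equilateral triangles, of diameter $\sqrt3$. Their boundaries cross six times, and no search among partitions defined by lines can find it. At any one time the sweep of Section 5 retains only a few extreme points of the two clusters and of their intersections.

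## 8. Conclusions

For a fixed number of clusters in the plane and polynomially bounded weights, weight constraints can be combined with homogeneity in polynomial time, as they can with separation. The combination with homogeneity costs an exponent which, under the Satisfiability Hypothesis, is essentially quadratic in the number of clusters. Imposing all three requirements is NP-hard from three clusters on.

These are worst case results. The algorithm has not been implemented, and its exponent is large even for $M=3$. Two questions remain open. Theorem 3 uses unequal weights, so a smaller exponent may be possible for cardinality constraints. Theorem 1 uses the cardinality bound, so it does not settle the planar problem with bounds on the split and the diameter alone.
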